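\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.15in}}

\title{The optimal deterministic competitive ratio for fully online scheduling with testing on two machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the optimal deterministic competitive ratio for fully online, non-preemptive makespan scheduling with testing on two identical machines, with arbitrary testing times. It is a constant $R\approx 2.38602$, defined by an explicit series equation. The best previous bounds were $2.2117$ and $2.4271$.

In this problem each job arrives with a testing time $t_j$ and an upper bound $u_j$ on its unknown processing time $p_j$. Before the next job arrives, the scheduler assigns it to a machine, where it either runs untested for $u_j$ time or is tested and run for $t_j+p_j$ time, which reveals $p_j$. We present an adversary that repeatedly forces wasteful testing decisions, and prove that no deterministic algorithm has a ratio below $R$. We then give an $R$-competitive algorithm, which keeps the machine loads under a polygonal curve with infinitely many corners. For randomized algorithms on two machines, we raise the lower bound on the expected competitive ratio from $1.6522$ to $16/9\approx1.7778$.
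\end{abstract}

\section{Introduction}
We consider fully online scheduling with testing on two identical machines, written $P2\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$. Jobs $J_1,J_2,\ldots$ are presented one at a time. The job $J_j$ shows a testing time $t_j$ and an upper bound $u_j$, and hides a processing time $p_j\in[0,u_j]$. The scheduler picks a machine and decides whether to test. An untested job occupies that machine for $u_j$ time. A tested job occupies it for $t_j+p_j$ time without interruption, and $p_j$ is known before the next job is presented. Decisions are irrevocable, and the objective is the makespan.

The benchmark is an offline schedule that knows every $p_j$ and spends $\rho_j=\min\{u_j,t_j+p_j\}$ time on $J_j$. An online algorithm thus loses in two ways, through wrong testing decisions and through poor load balancing. We determine exactly how these losses combine for deterministic algorithms on two machines.

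\subsection{Previous work on the fully online problem}
Let $\varphi=(1+\sqrt5)/2$. For a single machine, D\"urr et al.~\cite{DEMM} (unit tests) and Albers and Eckl~\cite{AE20} (arbitrary tests) proved that the optimal deterministic and randomized ratios are $\varphi$ and $4/3$. For $m$ machines, Albers and Eckl~\cite{AE21} combined the threshold $u_j/t_j=\varphi$ with list scheduling~\cite{Gra} and obtained the ratio $\varphi(2-1/m)$. This is about $2.4271$ for $m=2$, where they also proved a lower bound of $2.0953$.

The closest work is that of Gong, Chen, Lin and Wang~\cite{GCLW}. Their randomized algorithms have expected ratio about $3.1490$ for general $m$ and $2.1839$ for $m=2$. For two machines they gave lower bounds of $2.2117$ for deterministic algorithms and $1.6522$ for randomized ones, and concluded that randomization helps. To our knowledge, these two-machine bounds have not been improved since.

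\subsection{Previous work on the semi-online problem}
In the semi-online problem all pairs $(t_j,u_j)$ are known at the start. Albers and Eckl~\cite{AE21} gave a $3.1016$-competitive algorithm and a lower bound of $\max\{\varphi,2-1/m\}$, and Krekelberg et al.~\cite{Kre} gave a lower bound of $2-1/(2m)$. Later algorithms, surveyed in~\cite{GCLW}, reach $2.8019$ for general $m$ and $2.3019$ for $m=2$.

\subsection{Other related work}
Without testing, the optimal ratios on two machines are $3/2$ for deterministic algorithms~\cite{Gra,FKT} and $4/3$ for randomized ones~\cite{BFKV}. For total completion time on one machine, Rozho\v{n}~\cite{Roz} recently found exact asymptotic ratios in several testing models with unit tests.

\subsection{Our results}
All our results concern two machines and arbitrary testing times. We define a constant $R\in[2.386020,2.386021]$ and prove that it is the optimal deterministic ratio: one algorithm is $R$-competitive (Theorem~\ref{upper}) and none does better (Theorem~\ref{lower}). The algorithm uses exact real arithmetic. The lower bound exceeds $2.3019$, so the fully online problem is strictly harder than the semi-online one for deterministic algorithms on two machines. It also widens the separation from randomized algorithms in~\cite{GCLW} from about $0.028$ to more than $0.2$.

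For randomized algorithms we prove a lower bound of $16/9$ against an oblivious adversary (Theorem~\ref{random}). We have no matching algorithm for this bound.

The deterministic adversary alternates between two kinds of jobs. The first closes the gap between the two loads if it is tested and $p_j=u_j$. Such a job is the second of the three used in~\cite{GCLW}. The second kind has $u_j$ equal to the total offline work so far. Once the loads are nearly equal, the algorithm cannot afford to test it, even though $u_j/t_j>\varphi$. Each repetition carries some of the resulting waste into the next round. A sequence of small preparatory jobs, arbitrarily long in the limit, increases the waste further and accounts for the series defining $R$.

Section~2 defines the constants, Section~3 presents the algorithm, and Section~4 proves the lower bounds. Section~5 concludes.

\section{Preliminaries}
Let $C^A$ be the makespan of an algorithm $A$ and $C^*$ the optimal offline makespan.

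\begin{definition}
The competitive ratio of a deterministic algorithm $A$ is the supremum of $C^A/C^*$ over all instances. The expected competitive ratio of a randomized algorithm is the supremum of $E[C^A]/C^*$ over all instances fixed in advance.
\end{definition}

The {\em weight} of a job list is $W=\sum_j\rho_j$. Clearly $C^*\ge\max\{W/2,\max_j\rho_j\}$. For a fixed $\varepsilon>0$, call a list {\em fine} if every number in $[0,W]$ is within $\varepsilon$ of a subset sum of the $\rho_j$'s.

\begin{lemma}\label{fine}
A fine list has $C^*\le W/2+\varepsilon$. A list in which every $\rho_j\le\varepsilon$ is fine, and adding a job with $\rho_j\le W$ to a fine list keeps it fine.
\end{lemma}
\begin{proof}
The first two claims are immediate. For the third, note that $[0,W]$ and $[\rho_j,\rho_j+W]$ cover $[0,W+\rho_j]$.
\end{proof}

We write $(t,u)$ for an arriving job, and assume $t<u$ unless stated otherwise. Its {\em outcome} is a pair $(s,\rho)$, where $s$ is the time spent and $\rho$ is a guaranteed lower bound on its offline time. An untested job has outcome $(u,t)$. A tested job has outcome $(s,s)$ with $s\le u$, or $(s,u)$ with $u\le s\le t+u$. The {\em golden choice}~\cite{DEMM,AE20} tests exactly when $u>\varphi t$, and all its outcomes satisfy $s\le\varphi\rho$.

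A {\em state} is a triple $(a,b,W)$ with $a\ge b\ge0$. It records a load $a$ for the {\em high} machine, a load $b$ for the {\em low} machine, and a weight $W$. An outcome adds $s$ to the chosen load and $\rho$ to $W$, after which the loads are reordered. We usually rescale to $a=1$ and identify the state $(1,b,w)$ with the point $(w,b)$.

\paragraph{The constant $R$.}
For a parameter $R\in[2.386020,2.386021]$, put
\[
h=\frac R2,\qquad \omega=\frac{R+2}{R^2-2},\qquad w_\infty=\frac1h,\qquad b_\infty=\frac1{1+\omega}.
\]
Let $\lambda\in[1.5,1.6]$ and $\kappa$ solve
\begin{equation}\label{lk}
\kappa=(1+2R)\lambda-(1+R)\lambda^2,\qquad
\kappa\big((1+R)\lambda-1\big)=1+\big((1+R)\omega-R\big)\lambda .
\end{equation}
Eliminating $\kappa$ gives a cubic that is strictly monotone and changes sign on $[1.5,1.6]$. Hence the solution is unique and continuous in $R$. Put
\[
\lambda_1=\lambda,\qquad b_1=2-h\omega,\qquad x_1=\frac{b_1+\kappa}{\lambda}-w_\infty,
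\]
and for $k\ge1$,
\[
\lambda_{k+1}=2-\frac1{1+\lambda_k},\qquad
\bar u_k=\frac{x_k}{2+2/R-\lambda_{k+1}},\qquad
x_{k+1}=x_k-\bar u_k,\qquad
b_{k+1}=b_k-\lambda_{k+1}\bar u_k .
\]
We also write $w_k=w_\infty+x_k$, $\sigma_k=\varphi-\lambda_k$ and $\bar t_k=(\lambda_{k+1}-1)\bar u_k$. The recurrences give
\[
\sigma_{k+1}=\frac{\sigma_k}{(1+\lambda_k)(1+\varphi)},\qquad x_{k+1}=(1+2/R-\lambda_{k+1})\bar u_k.
\]
With $\sigma_1\approx0.0726$, it follows that for all $k\ge1$,
\begin{gather}
0<\sigma_{k+1}<\min\{\sigma_k/6,\ 0.011\},\qquad 0.22\,\bar u_k\le x_{k+1}\le0.19\,x_k,\label{sizes}\\
\lambda_{k+1}-1=\frac{\lambda_k}{1+\lambda_k}>0.6,\qquad \bar u_k-h\bar t_k=hx_{k+1}.\label{tight}
\end{gather}
Define
\[
D(R)=\lim_{k\to\infty}b_k-b_\infty=b_1-\varphi x_1+\sum_{k\ge1}\sigma_{k+1}\bar u_k-b_\infty .
\]
Successive terms of the series shrink by a factor of more than $30$, and $D$ is continuous. At the two endpoints we have:
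\[
\begin{array}{c|cccccr}
R&\lambda&b_1&x_1&\text{series}&b_\infty&D(R)\\\hline
2.386020&1.54542194&0.58314753&0.07833317&0.00071306&0.45711604&-1.2\cdot10^{-6}\\
2.386021&1.54542251&0.58314845&0.07833251&0.00071304&0.45711631&5.1\cdot10^{-7}
\end{array}
\]
{\em From now on $R$ is a zero of $D$ in this interval.} Our theorems identify any such zero with the optimal ratio, so it is unique.

Let $N_k=(w_k,b_k)$, and let $\ell_k$ be the line through $N_k$ with slope $\lambda_k$. Thus $\ell_1(w)=\lambda w-\kappa$, and $\ell_{k+1}$ passes through both $N_{k+1}$ and $N_k$. The points $N_k$ converge to $O=(w_\infty,b_\infty)$. Let $P$ be the point of $\ell_1$ with ordinate $1/(1+w_1)$. All numerical estimates below follow by substitution from Table~\ref{tab}.

\begin{table}[htb]
\[
\begin{array}{llll}
h=1.193010&\omega=1.187627&\lambda=1.545422&\kappa=0.833306\\
O=(0.838216,0.457116)&N_1=(0.916548,0.583148)&N_2=(0.852919,0.480887)&\lambda_2=1.607138\\
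P=(0.876833,0.521771)&&&
\end{array}
\]
\caption{The constants, each within $2\cdot10^{-6}$.\label{tab}}
\end{table}

\paragraph{Two maps.}
In the state $(w,b)$, running the job $((R-1)w-b,\,w)$ untested on the low machine leads to
\[
F(w,b)=\left(\frac{Rw-b}{w+b},\ \frac1{w+b}\right),
\]
provided $w+b\ge1$. The map $F$ is projective, and $F(\omega,1)=O$.

The job with $u=\omega-w$ and $t=1-b-u$ leads to $(\omega,1)$ if it is tested on the low machine and $p=u$. If it is run there untested, it leads to
\[
G(w,b)=(w+t,\,1-t)=(1-\omega+2w-b,\ \omega-w+b).
\]
The next identity is the reason for (\ref{lk}). With $d=0$, it shows that $F\circ G$ maps $\ell_1$ into itself, and that $F(G(N_1))=P$.

\begin{lemma}\label{identity}
If $u=\omega-w+d$, $t=1-b-u$ and $V=w+t$, then
\[
\lambda(RV-1+t)-\kappa(1+w)-1=\lambda(1+R)\big(\ell_1(w)-b-d\big).
\]
\end{lemma}
\begin{proof}
Both sides are affine in $w$, $b$ and $d$. The coefficients of $b$ and $d$ agree. The two equations in (\ref{lk}) equate the coefficients of $w$ and the constant terms, respectively.
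\end{proof}

\section{An optimal deterministic algorithm}
The algorithm keeps its state on or below the graph of an increasing function $B$, which we define first.

Let $\Lambda$ be the line through $(1/\varphi,0)$ and $N_1$. Its slope is $\mu_0\approx1.9535$. Let $\ell_0=F^{-1}(\ell_1)$, the line $\lambda(Rw-b)-\kappa(w+b)=1$. A point lies below $\ell_0$ exactly when its $F$-image lies below $\ell_1$. The lines $\Lambda$ and $\ell_0$ meet at $Q\approx(1.0442,0.8324)$, and $F(Q)$ lies between $P$ and $N_1$. We write $w_Q$ for the abscissa of $Q$.

Let $\mu_1\approx1.7096$ be the slope of $N_2P$. Write $\mu_1=\varphi+\theta\sigma_1$, so that $1<\theta<1.3$, and put $\mu_k=\varphi+\theta\sigma_k$ for $k\ge1$. Define $B$ on $[1/\varphi,\infty)$ as follows.
\begin{itemize}
\item On $[1/\varphi,w_\infty)$, $B=\Lambda$. At $w_\infty$, $B$ jumps up to $b_\infty$.
\item On {\em level $k$}, the interval $[w_{k+1},w_k]$ for $k\ge1$, the graph leaves $N_{k+1}$ with slope $\mu_k$ (the {\em steep piece}) until it meets $\ell_k$. It then follows $\ell_k$ to $N_k$ (the {\em gentle piece}). These levels and $O$ form the {\em staircase}.
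\item {\em Level $0$} is $[w_1,\omega]$. Its steep piece follows $\Lambda$ from $N_1$ to $Q$. Its gentle piece, called the {\em arc}, is the $F$-preimage of the staircase between $O$ and $F(Q)$. The arc ends at $N_0=(\omega,1)$.
\item For $w\ge\omega$, $B(w)=\min\{1+2.5(w-\omega),\ \varphi w-0.83\}$.
\end{itemize}
It is convenient to measure $B$ against slope $\varphi$, by
\[
e(w)=B(w)-\varphi w+\varphi\omega-1,\qquad e_{\max}=\varphi\omega-1.83\approx0.0916 .
\]

\begin{lemma}\label{shape}
The function $B$ is continuous on $[w_\infty,\infty)$ and has the following properties.
\begin{enumerate}
\item[(a)] For $k\ge1$, the gentle piece of level $k$ covers $[w_\infty+0.6x_k,w_k]$, and $B\le\ell_k$ on $[w_\infty,w_k]$.
\item[(b)] The slopes of the arc lie in $[1.14,1.22]$. Hence all slopes of $B$ are at least $1.14$, those to the left of $\omega$ are below $2$, and $B(w)\le w/\omega$ for $w\le\omega$.
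\item[(c)] $B(w)/(w-z)$ is non-increasing on $[w_\infty,w_1]$ for $z=0.58$, and on $[w_\infty,\omega]$ for $z=1/\varphi$.
\item[(d)] On $[1/\varphi,w_\infty)$, $e$ is negative and increasing. On $[w_\infty,\infty)$, $0\le e\le e_{\max}$. Moreover $e\le0.04$ on $[w_\infty,0.97]$, and $e=e_{\max}$ on $[1.3,\infty)$.
\item[(e)] If $X$ is on the staircase, then $G(X)$ is on or below the graph of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity at $w_\infty$ and $\omega$ follows from $N_k\to O$ and $F(N_0)=O$.

(a) The steep piece has width $\bar u_k(\lambda_{k+1}-\lambda_k)/(\mu_k-\lambda_k)\le\bar u_k/2$. The first claim now follows from $x_{k+1}\le0.19x_k$. The second holds because $B\le\ell_j$ on level $j$, and $\ell_{j+1}\le\ell_j$ to the left of $w_j$.

(b), (c) Since $e(w_{k+1})=e(w_k)+\sigma_{k+1}\bar u_k$, the staircase lies on or above the line of slope $\varphi$ through $N_1$. It lies on or below $\ell_1$, and its slopes are in $[\lambda,1.72]$. So the line supporting any of its pieces meets the $w$-axis at a point
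\[
\zeta\in[\kappa/\lambda,\ w_1-b_1/1.72]\subset[0.53,0.58].
\]
The $F$-preimage of such a line has slope $(R-\zeta)/(1+\zeta)\in[1.14,1.22]$. Together with $B(\omega)=1$, this gives (b). On any piece, $B(w)/(w-z)$ is non-increasing if the piece's intercept is at most $z$. The intercept of $\Lambda$ is $1/\varphi$, and those of the arc are at most $1.19-0.83/1.22<1/\varphi$. This gives (c).

(d) We have $e(w_1)\approx0.02176$, and $e$ has slope $\mu_0-\varphi\approx0.3355$ along $\Lambda$. Thus the left limit of $e$ at $w_\infty$ is about $-0.0045$, while $e(0.97)\approx0.0397$ and $e(w_Q)\approx0.0646$. On the staircase, $e(w_1)\le e\le e(w_1)+\sigma_1x_1<0.028$. On the arc, $e$ decreases to $0$. It then rises with slope $2.5-\varphi$ and reaches $e_{\max}$ before $1.3$.

(e) Along the staircase, the abscissa of $G(X)$ increases from about $1.03$ to that of $G(N_1)=F^{-1}(P)$. On this range $B=\min\{\Lambda,\ell_0\}$. Since $X$ is on or below $\ell_1$, Lemma~\ref{identity} puts $G(X)$ on or below $\ell_0$.

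It remains to compare with $\Lambda$. The map $G$ is affine, and lowering $X$ moves $G(X)$ down and to the right. By (a), it suffices to check the four vertices in the following table.
\[
\begin{array}{c|cc}
X&G(X)&\text{height of }\Lambda\text{ above }G(X)\\\hline
(w_\infty,\ell_2(w_\infty))&(1.03155,0.80667)&1.1\cdot10^{-3}\\
N_2&(1.03732,0.81560)&3.5\cdot10^{-3}\\
P&(1.044268,0.832565)&8\cdot10^{-5}\\
N_1&(1.06232,0.85423)&1.4\cdot10^{-2}
\end{array}
\]
The third margin is small, but the errors allowed in Table~\ref{tab} change it by less than $4\cdot10^{-5}$.
\end{proof}

A state is {\em safe} if its point $(w,b)$ satisfies $w\ge1/\varphi$ and $b\le B(w)$. For the current point $(w,b)$, define the {\em cap}
\begin{equation}\label{cap}
K(\rho)=\max\{h(w+\rho),\,R\rho\}\ \ge\ \varphi\rho+(R-\varphi)w .
\end{equation}
The inequality holds because $K(\rho)-\varphi\rho$ is smallest at $\rho=w$.

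There are four decisions for a job: high or low, tested or untested. A decision is {\em admissible} if each of its outcomes $(s,\rho)$ leads to a safe state and leaves the chosen load at most $K(\rho)$. The algorithm is given in Figure~\ref{alg}. The proof of Lemma~\ref{exists} specifies an admissible decision using finitely many evaluations of $B$.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Algorithm {\sc Stair}. Start in the state $(0,0,0)$. For each job $(t,u)$:
\begin{enumerate}
\item If $a>0$, replace $W$ by $\min\{W,\omega a\}$, and then raise $b$ to $aB(W/a)$.
\item If $u\le t$, run the job untested on the low machine, with outcome $(u,u)$. Otherwise, make the golden choice if $a=0$, and an admissible decision if $a>0$.
\item Update the state with the outcome.
\end{enumerate}
\end{minipage}}
\caption{The algorithm {\sc Stair}.\label{alg}}
\end{figure}

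For the next three lemmas, fix the state after Step~1, so that $1/\varphi\le w\le\omega$ and $b=B(w)$. Let $z=0.58$ if $w<w_1$, and $z=1/\varphi$ otherwise. Call an outcome
\begin{itemize}
\item {\em low-good} if $b+s\le B(w+\rho)$ and $b+s\le K(\rho)$;
\item {\em high-good} if $w\ge w_\infty$, $1+s\le h(w+\rho)$ and $\rho\ge zs$.
\end{itemize}

\begin{lemma}\label{good}
An outcome that is good for a machine leads to a safe state on that machine and respects the cap. Every outcome $(s,s)$ is low-good. If $(t+u,u)$ is good for a machine, then testing on that machine is admissible. If $w\le0.97$, then $b+s\le B(w+\rho)$ implies $b+s\le K(\rho)$.
\end{lemma}
\begin{proof}
Consider a low-good outcome, and put $b'=b+s$ and $w'=w+\rho$. If $b'\le1$, the new state is safe by definition. Otherwise $w'>\omega$, and the new point is $(w'/b',1/b')$. It lies below $\Lambda$, because $b'\le\varphi w'-0.83$ and $\varphi/\mu_0<0.83$. It also lies below the line of slope $5/4$ through $N_0$, because $b'-1\le2.5(w'-\omega)$ gives
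\[
(5\omega/4-1)(b'-1)\le\tfrac54(w'-\omega).
\]
The function $B$ is at least the minimum of these two lines on $[1/\varphi,\omega]$, and at least $1$ afterwards. So the point is safe.

A high-good outcome leads to $(w',b')=((w+\rho)/(1+s),\,b/(1+s))$, with $w'\ge w_\infty$. If $w'\ge w$, this point is safe by monotonicity. Otherwise $w'-z\ge(w-z)/(1+s)$, so Lemma~\ref{shape}(c) gives $b'\le b(w'-z)/(w-z)\le B(w')$.

An outcome $(s,s)$ is low-good because the slopes of $B$ exceed $1$ and $b\le w$. It is also high-good when $w\ge w_\infty$. Every other tested outcome has $\rho=u$ and $s\le t+u$, which proves the third claim.

Finally, $B(w+\rho)\le\varphi(w+\rho)-0.83$ by Lemma~\ref{shape}(d). By (\ref{cap}), this is at most $K(\rho)$ whenever $(2\varphi-R)w\le0.83$, which holds for $w\le0.97$.
\end{proof}

For $w\in[w_\infty,0.97]$, define
\[
\Theta(u)=B(w+u)-b-u,\qquad \Psi(u)=B(w+\Theta(u))-b-u .
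\]
If $t\le\Theta(u)$, testing on the low machine is admissible. If $t>\Theta(u)$ and $\Psi(u)\ge0$, running untested on the low machine is admissible. The next lemma locates the remaining jobs.

\begin{lemma}\label{psi}
Let $w\in[w_\infty,0.97]$ and $\Psi(u)<0$. Then one of the following holds.
\begin{enumerate}
\item[(a)] For some $k\ge1$ we have $w\in[w_{k+1},w_k)$ and $u\le\bar u_k$, and $w+u$ is on level $k$ or on the steep piece of level $k-1$.
\item[(b)] $w\ge w_1$, and $w+u$ is on the arc or on the piece of slope $2.5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Except at breakpoints,
\[
\Psi'(u)=B'(w+\Theta(u))\,\big(B'(w+u)-1\big)-1,
\]
and $0\le\Theta(u)\le u$ when $w+u\le\omega$. The sign of $\Psi'$ therefore depends only on the piece containing $w+u$:
\begin{itemize}
\item on the steep piece of level $k\ge1$, $\Psi'\ge\lambda_k(\mu_k-1)-1=\sigma_k(\theta\lambda_k-1/\varphi)>0$;
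\item on the gentle piece of level $k\ge1$, $\Psi'\le\mu_k(\lambda_k-1)-1<\sigma_k(\theta/\varphi-\varphi)<0$;
\item on the steep piece of level $0$, $\Psi'\ge\lambda(\mu_0-1)-1>0$;
\item on the arc, $\Psi'\le2\cdot0.22-1<0$;
\item on the piece of slope $2.5$, $\Psi'\ge1.14\cdot1.5-1>0$.
\end{itemize}
On the last piece, of slope $\varphi$, Lemma~\ref{shape}(d) gives
\[
\Psi(u)=\varphi e(w+u)+e(w+\Theta(u))-\varphi^2e(w)\ge0.09\varphi-0.04\varphi^2>0 .
\]
Since $\Psi(0)=0$, this proves (b) when $w\ge w_1$.

Now let $w<w_1$. Lemma~\ref{shape}(e) says that $\Psi(\omega-w)\ge0$. We claim that also $\Psi(w_j-w)\ge0$ for every $j\ge1$ with $w\le w_{j+1}$. For $u=w_j-w$, the bound $b\le\ell_{j+1}(w)$ gives
\[
\Theta(u)\ge(\lambda_{j+1}-1)u=\frac{\lambda_ju}{1+\lambda_j}>0.6u .
\]
So $w+\Theta(u)$ is on the gentle piece of level $j$, and $\Psi(u)=\Theta(u)-\lambda_j(u-\Theta(u))\ge0$, as claimed.

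Along each level, $\Psi$ first rises and then falls. Hence $\Psi\ge0$ everywhere if $w=w_\infty$. If $w\in[w_{k+1},w_k)$, then $\Psi$ can be negative only on level $k$ and on the steep piece of level $k-1$.

It remains to show $u\le\bar u_k$. Put $y=w-w_{k+1}$ and $v=w+u-w_k$, so that $u=\bar u_k-y+v$. Suppose $v>y$. Then $w+u$ is on the steep piece of level $k-1$, and $b\le b_{k+1}+\mu_ky$ gives
\[
\Theta(u)\ge\bar t_k-(\mu_k-1)y+(\mu_{k-1}-1)v\ge\bar t_k .
\]
Thus $w+\Theta(u)$ lies between the start of the gentle piece of level $k$ and $w+u$, where $B\ge\ell_k$. Using $\ell_k(w_{k+1}+\bar t_k)=b_{k+1}+\bar u_k$, we obtain
\begin{align*}
\Psi(u)&\ge\lambda_k\big((2-\mu_k)y+(\mu_{k-1}-1)v\big)-(\mu_k-1)y-v\\
&\ge\big(\lambda_k(\mu_{k-1}-\mu_k)-(\mu_k-\lambda_k)\big)y .
\end{align*}
The second step uses $v>y$ and the fact that the coefficient of $v$ is positive. Now $\mu_{k-1}-\varphi\ge4\sigma_k$, also for $k=1$. So the last coefficient is at least $1.5\cdot2.7\sigma_k-2.3\sigma_k>0$, contradicting $\Psi(u)<0$.
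\end{proof}

\begin{lemma}\label{exists}
Every job with $t<u$ has an admissible decision.
\end{lemma}
\begin{proof}
We distinguish four cases by the value of $w$. In Cases 2 and 3 we may assume that $t>\Theta(u)$ and $\Psi(u)<0$.

\medskip\noindent{\bf Case 1:} $w<w_\infty$. By Lemma~\ref{shape}(d), $e(w+\rho)\ge e(w)$ for all $\rho\ge0$. Hence $b+\varphi\rho\le B(w+\rho)$, and the golden choice on the low machine is admissible.

\medskip\noindent{\bf Case 2:} $w_\infty\le w<w_1$. Take $k$ from Lemma~\ref{psi}(a), and put $x=w-w_\infty$, so that $hx=hw-1$. We have $B(w+u)\ge b_k+\mu_k(w+u-w_k)$ and $b\le b_{k+1}+\mu_k(w-w_{k+1})$. Therefore
\[
t>\Theta(u)\ge\bar t_k-(\mu_k-1)(\bar u_k-u).
\]
Since $h(\mu_k-1)<1$ and $u\le\bar u_k$, it follows that $u-ht\le\bar u_k-h\bar t_k=hx_{k+1}\le hx$. That is, $1+u\le h(w+t)$. If $t\ge0.58u$, the untested outcome is high-good.

Suppose $t<0.58u$. We have $\Theta(u)=u/\varphi+e(w+u)-e(w)$ and $e(w+u)\ge e(w_k)$. By (\ref{sizes}),
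\[
0.038u<e(w)-e(w_k)\le\sigma_{k+1}\bar u_k+\theta\sigma_k(x-x_{k+1})\le0.1x .
\]
Thus $t+u-hu<0.387u<1.03x\le hx$. Also $u\ge0.58(t+u)$, so $(t+u,u)$ is high-good.

\medskip\noindent{\bf Case 3:} $w_1\le w\le0.97$. Suppose first that $1+t+u\le h(w+u)$. Then the golden choice on the high machine is admissible. This is immediate if it tests. If it does not, then $hu\le(1+h)t$, so $u-ht\le t+u-hu\le hw-1$.

Now suppose $1+t+u>h(w+u)$. We show that the untested outcome is low-good. Put
\[
y=w-w_1,\qquad v=w+u-\omega,\qquad \bar u_0=\omega-w_1,\qquad \bar t_0=1-b_1-\bar u_0.
\]
The point $G(N_1)=(w_1+\bar t_0,\,b_1+\bar u_0)$ is on the arc, and
\[
(w+t,\,b+u)=G(N_1)+\big(\xi,\ (\mu_0-1)y+v\big),\qquad\text{where }\xi=y+t-\bar t_0 .
\]
By Lemma~\ref{shape}(b), it suffices to show $\min\{1.14\xi,2\xi\}\ge y+v$.

Since $b_1=2-h\omega$, our supposition is equivalent to $\xi>2y+(h-1)v$. This suffices when $v\le0$. When $v>0$, Lemma~\ref{psi}(b) gives $\Theta(u)=\bar t_0-(\mu_0-1)y+1.5v$, so also $\xi>1.5v$. Averaging these two bounds with weights $0.45$ and $0.55$ gives $\xi>0.9(y+v)$, which again suffices.

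\medskip\noindent{\bf Case 4:} $w>0.97$. Let $(s,\rho)$ be $(u,t)$ if $u\le\varphi t$, and $(t+u,u)$ otherwise. Thus $s\le\varphi\rho$. If $1+s\le h(w+\rho)$, this outcome is high-good. Otherwise $\rho>(hw-1)/(\varphi-h)>0.36$. Then $e(w+\rho)=e_{\max}$, so $b+s\le B(w+\rho)$, and the outcome is low-good unless $b+s>K(\rho)$.

Assume this last inequality. By (\ref{cap}), it implies $b>(R-\varphi)w$. We show that the opposite of the golden choice is admissible on the low machine.

{\em Subcase 4.1: $u\le\varphi t$, so $b+u>K(t)$.} By (\ref{cap}), $\varphi t-u<b-(R-\varphi)w$. Hence
\[
b+t+u-\varphi(w+u)<\varphi b-\Big(\varphi+\frac{R-\varphi}{\varphi}\Big)w .
\]
Along level $0$, the right side increases up to $Q$ and then decreases. At $Q$ it is about $-0.838$. Thus $b+t+u\le\varphi(w+u)-0.83=B(w+u)$.

For the cap, use $u>h(w+t)-b$ and $b\le w/\omega$. With $u\le\varphi t$ these give $t>0.82w$, and then
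\[
(R-1)u-t-b>(R-1)hw-Rb+\big((R-1)h-1\big)t>(1.65-2.01+0.65\cdot0.82)w>0 .
\]
So $b+t+u\le Ru$, and $(t+u,u)$ is low-good.

{\em Subcase 4.2: $u>\varphi t$, so $b+t+u>K(u)$.} Here $b+u>1$, so running untested on the low machine leads to
\[
Y=\left(\frac{w+t}{b+u},\ \frac1{b+u}\right).
\]
We compare $Y$ with $Y^*=F(w,b)$. Since $R-\varphi<b/w\le1/\omega$, the abscissa of $Y^*$ is in $[w_\infty,\ \varphi/(1+R-\varphi)]\subset[w_\infty,w_1]$. If $(w,b)$ is on the arc, then $Y^*$ is on the staircase. If it is on $\Lambda$, then $Y^*$ is below $\ell_1$ and to the right of $F(Q)$. Either way, $Y^*$ is safe.

If $u\ge w$, then $w+t>(Rw-b)+(R-1)(u-w)$ and $b+u=(w+b)+(u-w)$. So $Y$ is to the right of $Y^*$ and no higher.

If $u<w$, then $w+t>(Rw-b)-(h-1)(w-u)$. So $Y$ is horizontally to the right of a point beyond $Y^*$ on the ray from $(h-1,0)$ through $Y^*$. The slope of this ray is at most $b_1/(w_\infty-h+1)<1$, which is less than every slope of $B$.

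In both situations $Y$ is safe and its abscissa is at least $w_\infty$. The latter means $b+u\le h(w+t)$, so the cap is respected too.
\end{proof}

\begin{theorem}\label{upper}
The algorithm {\sc Stair} is $R$-competitive for $P2\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$.
\end{theorem}
\begin{proof}
The first outcome with $s>0$ gives the safe state $(s,0,\rho)$ and respects the cap, because $s\le\varphi\rho$. By Lemmas~\ref{good} and~\ref{exists}, every later step does the same.

The recorded loads are always upper bounds on the true loads, and the recorded weight is a lower bound on the true weight. In the original units, each job therefore finishes by time $R\max\{(W+\rho)/2,\rho\}\le RC^*$.
\end{proof}

\section{Lower bounds}
Both lower bounds rely on jobs whose upper bound equals the current weight $W$. If such a job has $p=u$, the optimal makespan is exactly $W$.

\subsection{Randomized algorithms}
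We use the observation, from~\cite{BFKV,CVW,Sga}, that the total load is bounded by a sum of consecutive makespans.

\begin{theorem}\label{random}
Every randomized algorithm for $P2\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$ has expected competitive ratio at least $16/9$.
\end{theorem}
\begin{proof}
Suppose the ratio is $c<c'<16/9$, and take $\varepsilon$ with $c(3/2+\varepsilon)\le3c'/2$. The probability $q$ that the next job is tested is determined by the earlier jobs and by its $(t,u)$. We choose $p$ using only $q$, so all instances below are independent of the algorithm's coins.

Start with jobs $(\varepsilon/2,\varepsilon)$, setting $p=\varepsilon$ if $q\ge2/3$ and $p=0$ otherwise. Each takes expected time at least $4/3$ of its offline time. Stop when $W\ge1$. The list is fine, and its expected total load is $\tau W$ with $\tau\ge4/3$.

Now append the job $(W/2,W)$. In every run, the new total load is at most the new makespan plus the previous makespan. Taking $p=W$ and using Lemma~\ref{fine}, we get
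\begin{equation}\label{rand}
(\tau+1+q/2)W\le c(W+W/2+\varepsilon)\le\tfrac32c'W .
\end{equation}
Continue instead with $p=0$. The list remains fine, its weight is $3W/2$, and the new value of $\tau$ is
\[
\frac{\tau+1-q/2}{3/2}\ \ge\ \frac43\tau+\frac43-c'\ \ge\ \tau+\Big(\frac{16}9-c'\Big).
\]
Repeating this step makes $\tau$ unbounded, contradicting (\ref{rand}).
\end{proof}

\subsection{Deterministic algorithms}
Fix a deterministic algorithm with ratio $c<R$. Choose $\varepsilon<0.001$ with $c(1/2+\varepsilon)<h$. As in~\cite{DEMM}, the adversary sets $p=u$ for a tested job and $p=0$ for an untested one. The outcomes are then $(t+u,u)$ and $(u,t)$.

In this subsection, the recorded weight is exact and the recorded loads are {\em lower} bounds on the true loads. So we may lower $b$ at will. We rescale only for calculation, and $\varepsilon$ always refers to the original units. Two events are impossible, since the adversary could stop at either and exceed the ratio $c$:
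\begin{itemize}
\item an {\em overflow}, that is, a load of at least $hW$ on a fine list of original weight at least $1$;
\item a load exceeding $cu$ after testing a job whose $u$ equals the preceding weight.
\end{itemize}
In particular, $w>w_\infty$ on such fine lists.

Define the {\em deficit} of $(w,b)$ to be $\ell_k(w)-b$ if $w\in(w_{k+1},w_k]$ with $k\ge2$, and $\ell_1(w)-b$ if $w>w_2$. It never exceeds $\ell_1(w)-b$. For $0<\delta\le0.106$, a {\em $\delta$-position} is a fine list of original weight at least $1$ whose state has deficit at most $\delta$ and satisfies
\[
w\le w_1,\qquad\text{or}\qquad w\le0.922\text{ with deficit at least }0.043 .
\]
We show that the adversary can drive $\delta$ to zero, and then win. In Lemmas~\ref{prep} and~\ref{round} every job has $t<u\le W$, so the list stays fine.

\begin{lemma}\label{prep}
From a $\delta$-position, the adversary can reach a $\delta$-position with $w>w_2$ and $b=\ell_1(w)-\delta$.
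\end{lemma}
\begin{proof}
Lower $b$ until the deficit equals $\delta$. Suppose $w\in(w_{k+2},w_{k+1}]$ for some $k\ge1$. Release the job with $u=w_k-w\ge\bar u_k$ and $t=(\lambda_{k+1}-1)u$. By (\ref{tight}),
\[
t+u-hu\ \ge\ u-ht\ \ge\ \bar u_k-h\bar t_k=hx_{k+1}\ \ge\ hw-1 .
\]
So both decisions on the high machine overflow.

On the low machine, testing gives $(w_k,b_k-\delta)$. Not testing gives $(w+t,\,b_k-\delta-t)$, whose ordinate is $\ell_k(w+t)-\delta$ because $t=\lambda_k(u-t)$. Here $w+t\ge w_\infty+0.6x_k>w_{k+1}$. In both cases the new abscissa is in $(w_{k+1},w_k]$ and the deficit is still $\delta$. Repeat until $w>w_2$.
\end{proof}

\begin{lemma}\label{round}
From a $\delta$-position, the adversary can reach a $0.996\,\delta$-position.
\end{lemma}
\begin{proof}
By Lemma~\ref{prep}, assume $w>w_2$ and $b=\ell_1(w)-\delta$. Put
\[
\gamma=\min\{0.35\delta,\ 0.2\delta+0.0055\}\le0.0267,\qquad d=\delta-\gamma\le0.0793 .
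\]
Release the job with $u=\omega-w+d$ and
\begin{equation}\label{tval}
t=1-b-u=(1+\kappa-\omega)-(\lambda-1)w+\gamma\approx0.645679-0.545422w+\gamma .
\end{equation}
Then $0.14<t<0.21$ and $0.26<u<0.42$.

Testing on the high machine gives load $2-b$ and weight $\omega+d$. This overflows exactly when $\delta-hd\ge\lambda(w-w_1)$. For $w\le w_1$, that follows from $d\le0.8\delta$. For $w>w_1$ we have $\delta\ge0.043$, so $\delta-hd>0.0085>\lambda(0.922-w_1)$.

For the untested job on the high machine, substitution gives
\begin{equation}\label{highun}
1+u-h(w+t)\ \ge\ 0.0037-(1+2h-h\lambda)(w-w_1)+d-h\gamma .
\end{equation}
We have $1+2h-h\lambda\approx1.5423$ and $d-h\gamma\ge0.23\delta$. So the right side is positive for both kinds of $\delta$-position, and this decision also overflows. The job therefore goes to the low machine.

Below, $(w',b')$ denotes the final point of the round and $\Delta'$ its deficit.

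\medskip\noindent{\bf Case 1:} The job is tested. The state is $(1,1,V)$ with $V=\omega+d$. Release the job $((R-1)V-1,\,V)$. Testing it would produce a load of at least $RV$, so it runs untested. This gives
\[
b'=\frac1{1+V},\qquad w'=R-(R+1)b'<0.9 .
\]
Writing $x'=w'-w_\infty$, we have $0<x'\le(R+1)d/(1+\omega)^2\le0.708d$. Also
\[
\Delta'\le\ell_1(w')-b'=g(d):=\lambda R-\kappa-\frac{\lambda(R+1)+1}{1+\omega+d}.
\]
The arithmetic--geometric mean inequality, applied to the last fraction and $1.25(1+\omega+d)$, gives $g(d)\le1.25d+0.0062$. If $\delta\ge11/300$, then $d=0.8\delta-0.0055$, and so $\Delta'\le\delta-0.0006\le0.996\delta$.

Otherwise $d=0.65\delta$, and it suffices to show $\Delta'\le1.532d$. If $w'>w_2$, then $d>x_2/0.708>0.0207$. Since $g$ is concave and $g(0)>0$,
\[
g(d)/d\le g(0.0207)/0.0207<1.532.
\]
If $w'\in(w_{k+1},w_k]$ with $k\ge2$, then $b_k\le b_\infty+\varphi x_k$ and (\ref{sizes}) give
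\[
\ell_k(w')\le b_\infty+\varphi x'+\sigma_k\bar u_k\le b_\infty+(\varphi+0.05)x'.
\]
As $b'=b_\infty-x'/(R+1)$, we get $\Delta'\le1.97x'\le1.4d$.

\medskip\noindent{\bf Case 2:} The job is untested. The state is $(1,1-t,V)$ with $V=w+t\in[1.033,1.092]$. Put
\[
W'=\min\{RV-1+t,\ 0.922(1+w)\},
\]
and release the job $(W'-V,\,V)$. By Lemma~\ref{identity},
\begin{equation}\label{carry}
\lambda W'-\kappa(1+w)-1\le\lambda(1+R)\gamma .
\end{equation}
Testing this job on the high machine is impossible: the load would be at least $\min\{RV,\ 1+0.922(1+w_2)\}=RV$. Three decisions remain.

{\em Untested on the low machine.} The state becomes $(1+w,1,W')$, so $w'\le0.922$. By (\ref{carry}),
\[
\Delta'\le\frac{\lambda(1+R)\gamma}{1+w_2}<2.83\gamma\le0.996\delta .
\]
If $w'>w_1$, then $\Delta'>b_1-1/(1+w_2)>0.043$, as the definition of a position requires.

{\em Untested on the high machine.} The state becomes $(1+V,1-t,W')$, so $w'<0.87$. Avoiding overflow requires $1+V<h(RV-1+t)$. By (\ref{tval}), this implies
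\begin{equation}\label{toplimit}
0.2304<0.1888w+3.04\gamma .
\end{equation}
Since $w\le0.922$, we get $\gamma>0.0185$, and hence $\delta>0.065$ and $V>1.05$. Using (\ref{carry}) and $t<0.1805+\gamma$,
\[
\Delta'\le\frac{\lambda(1+R)\gamma+(1-\kappa)t}{1+V}\le\frac{5.4\gamma+0.0301}{2.05}\le0.527\delta+0.0292\le0.996\delta .
\]

{\em Tested on the low machine.} The new load $a'=1-t+W'$ must be less than $RV$. So $W'=0.922(1+w)<RV-1+t$. By (\ref{tval}), this implies
\[
w<0.6905+8.846\gamma .
\]
Since $w>w_2$, we get $\gamma>0.01836$ and $\delta>0.0643$. The state is $(a',1,2V)$ with $a'>2.5$, so $w'<0.88$. Substituting (\ref{tval}) and the bound on $w$,
\[
2\lambda V-1-\kappa a'\le-0.06786+0.18223w+3.925\gamma\le0.058+5.54\gamma .
\]
Dividing by $a'$ gives $\Delta'\le0.0232+2.216\gamma\le0.0354+0.4432\delta\le0.996\delta$.
\end{proof}

\begin{lemma}\label{start}
From the empty list, the adversary can reach a $\delta$-position with $\delta\le0.106$.
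\end{lemma}
\begin{proof}
For the moment, record the true loads. We use only jobs with $u=\varphi t$, so $a+b=\varphi W$ throughout. When $w\ge w_\infty$, the deficit is therefore at most
\[
\ell_1(w)-(\varphi w-1)\le1-\kappa-\sigma_1w_\infty<0.106 .
\]
Release {\em tiny} jobs $(\varepsilon/\varphi,\varepsilon)$ until $W\ge1$. If $w\le w_1$, we are done. Otherwise $b>(\varphi-1/w_1)W>0.526W$. Release one job with $t=1.1W$ and $u=\varphi t$. Its offline time $L$ is $t$ or $u$, and it raises a load above $0.526W+\varphi L$. In the new state, $L\le0.523a$ and $w<0.911$.

Release further tiny jobs until either their total weight $S=W-L$ is at least $L$, or $w\ge0.91$. A tiny job increases $w$ by less than $0.002$, so we stop with $w\le w_1$. If $S\ge L$, the list is fine by Lemma~\ref{fine}, and we are done.

Otherwise $w\in[0.91,w_1]$ and, in units of $a$, $S\ge0.387$. Apply the strategy of Lemma~\ref{round} with $\delta=0.106$. No preparatory job is needed, and the first job has $0.145\le\rho\le0.36$. Thus $\rho\le S$ and $L\le S+\rho$. Ordering the list as the tiny jobs, this job, and the job of weight $L$ shows that it is now fine. The proof of Lemma~\ref{round} uses fineness only after its first job has been added, so its conclusion holds here too.
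\end{proof}

\begin{theorem}\label{lower}
Every deterministic algorithm for $P2\mid online,t_j,0\le p_j\le u_j\mid C_{\max}$ has competitive ratio at least $R$.
\end{theorem}
\begin{proof}
Suppose the ratio is $c<R$, and choose $c'\in(c,R)$ with $c'\ge2.38$. By Lemmas~\ref{prep}--\ref{start}, the adversary reaches a fine list with $w_2<w\le w_1$ and $b=\ell_1(w)-\delta$, where
\[
0<\delta<\min\{0.002,\ (R-c')/(R+1)\}.
\]
From now on write $\Delta=\ell_1(w)-b$. The following round preserves the conditions
\begin{equation}\label{final}
w_\infty<w\le w_1,\qquad b\le b_1,\qquad \Delta\le\delta .
\end{equation}

Release the job with $u=\omega-w$ and $t=1-b-u$. Then $0.06<t<0.2<u<w$, and (\ref{tval}) and (\ref{highun}) hold with $d=0$ and $\gamma=\Delta$. Testing on the high machine overflows, because $2-b\ge2-b_1=h\omega$. Running untested there overflows by (\ref{highun}). Testing on the low machine gives the point $(\omega,1)$. The job $((R-1)\omega-1,\,\omega)$ must then run untested, which leads to $F(\omega,1)=O$, an overflow.

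So the job runs untested on the low machine, giving $(1,1-t,V)$ with $V=w+t$. Release the job $((c'-1)V-1+t,\,V)$, whose testing time lies in $(0,V)$. Testing it would produce a load of at least $c'V$. Running it untested on the high machine overflows, since (\ref{toplimit}) fails for $\gamma=\Delta\le0.002$. The state therefore becomes $(1+w,\,1,\,c'V-1+t)$. By Lemma~\ref{identity}, the new value of $\Delta$ is
\[
\Delta'=\frac{\lambda\big((1+R)\Delta-(R-c')V\big)}{1+w}.
\]
In the first round $V>1$, so $\Delta'<0$. In every later round $\Delta'\le2\Delta<0$. The new ordinate is $1/(1+w)<b_1$, and together with $\Delta'<0$ this gives $w'<w_1$. Thus (\ref{final}) is preserved.

It follows that $\Delta$ tends to $-\infty$. But (\ref{final}) implies $\Delta\ge\ell_1(w_\infty)-b_1$, a contradiction.
\end{proof}

\section{Conclusion}
Theorems~\ref{upper} and~\ref{lower} show that $R\approx2.38602$ is the optimal deterministic competitive ratio for fully online scheduling with arbitrary testing times on two machines. The lower bound of $2.2117$ in~\cite{GCLW} can therefore be raised to $R$ and no further. The optimal algorithm sometimes departs both from the golden choice and from list scheduling.

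For randomized algorithms on two machines, the optimal ratio lies between $16/9$ and the $2.1839$ of~\cite{GCLW}. One difficulty in closing this gap is that a run which leaves a job untested never learns what the other runs observed. We also leave open the exact deterministic ratio on three or more machines, where a state can no longer be described by a point in the plane.

\end{document}
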